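# Accuracy of $L_p$ Isotonic Regressions, $0\le p\le 1$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given $n$ observations of a smooth increasing trend plus bounded symmetric noise, we determine how accurately their $L_p$ isotonic regressions recover the trend, $0\le p\le 1$. For fixed $p>1/2$ the error has the classical order $n^{-1/3}$, even though the objective is not convex when $p<1$. It has order $(\ln n/n)^{1/3}$ at $p=1/2$, and $n^{-1/(4-2p)}$ for $0<p<1/2$. Thus every positive $p$ recovers the trend, but the limit as $p\searrow0$, one of the proposed "best" $L_0$ regressions, does not. We locate the change by letting $p$ depend on $n$: the trend is recovered if and only if $p\sqrt n\to\infty$. In a polynomial range above this threshold the error is asymptotic to an explicit constant times $(p\sqrt n)^{-3/4}$, and we find its limiting shape.

## 1 Introduction

A function on a linear order is *isotonic* if it is nondecreasing. An *$L_p$ isotonic regression* of data $f(1),\dots,f(n)$ is an isotonic $g$ minimizing

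$$
\begin{array}{ll}
\sum_i \mathbf 1(f(i)\ne g(i)) & p=0,\\[2pt]
\sum_i |f(i)-g(i)|^p & p>0 .
\end{array}
$$

For $p\le1$ there can be many minimizers. Stout [8] studied ways to select a best one. For $L_1$ these include the limits $\mathsf{strict}_{\downarrow1}$ and $\mathsf{strict}^{\uparrow1}$ of $L_p$ regressions as $p$ tends to 1 from either side. For $L_0$ they include the limit $\mathsf{strict}_{\downarrow0}$ and a lexical choice, $\mathsf{lex}_0$.

These definitions treat the $L_p$ regressions as a path from $L_1$ to $L_0$. We ask: *if the data are an increasing trend plus noise, how far along this path does the regression still find the trend, and how accurately?* Table 1 gives the answer. Every entry holds for all minimizers, so it applies however the best one is selected.

| $p$ | root mean square error | reference |
|---|---|---|
| fixed, $1/2<p\le1$ | $\Theta(n^{-1/3})$ | Theorem 1 |
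| $p=1/2$ | $\Theta((\ln n/n)^{1/3})$ | Theorem 1 |
| fixed, $0<p<1/2$ | $\Theta(n^{-1/(4-2p)})$ | Theorem 1 |
| any sequence in $(0,1]$ | $O((p\sqrt n)^{-3/4}+n^{-1/4}\ln^{3/2}n)$ | Theorem 3 |
| $n^{-1/2}\ll p\ll n^{-1/6}/\ln^2n$ | $\sim\text{const}\cdot(p\sqrt n)^{-3/4}$ | Theorem 4 |
| $p=O(n^{-1/2})$, including $p=0$ | $\Theta(1)$ | Theorems 2, 3 |

*Table 1: Error, in probability, of $L_p$ isotonic regression on a linear order*

The rate $n^{-1/3}$ is classical for $L_2$ [3] and $L_1$ [11]. Bach [1] gave algorithms and experiments for nonconvex losses, but we know of no earlier rates for isotonic regression with $0<p<1$. When a single parameter is estimated, cusps of order below $1/2$ are known to give nonstandard rates [7], including when a cusp is fitted to a smooth signal [5]. The change at $p=1/2$ is an isotonic counterpart of this.

At the other end, an $L_0$ regression keeps a longest increasing subsequence. Deuschel and Zeitouni [6] showed that such subsequences follow the solutions of a variational problem, from which one expects the failure at $p=0$. Here we need a quantitative form of their principle, and must show how it competes with the rest of the $L_p$ objective.

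Section 2 describes the model. Section 3 treats fixed $p>0$, Section 4 treats $p=0$, and Section 5 treats the transition between them. Section 6 has final remarks, and two technical lemmas are proved in the Appendix.

## 2 Definitions

The data are $Y_i=\theta(X_i)+\varepsilon_i$, $1\le i\le n$, ordered by the $X_i$. All of the $X_i$ and $\varepsilon_i$ are independent, and we assume the following throughout.

- The $X_i$ are uniform on $[0,1]$.
- The *trend* $\theta$ is twice continuously differentiable on $[0,1]$, with $\theta'>0$.
- The $\varepsilon_i$ have a density $\rho$ which is even, nonincreasing on $[0,\infty)$, and of bounded support. Further, $\rho_0=\rho(0)$ is finite and $\rho_0-\rho(x)=O(x^2)$.

Uniform and symmetrically truncated Gaussian noise are examples. Let
$$\mu=\int_{-\infty}^{\infty}\frac{\rho_0-\rho(x)}{x^2}\,dx\in(0,\infty).$$

A *regression* $\hat g$ is any nondecreasing function on $[0,1]$, with values between the smallest and largest $Y_i$, whose values at the $X_i$ form an $L_p$ isotonic regression. Its *error* is $\|\hat g-\theta\|$, where $\|\cdot\|$ is the $L_2[0,1]$ norm. After an affine change of the data we may assume that every $Y_i$ lies in $[0,1]$, so that $\theta$ has values in $(0,1)$. Let $\mathcal G$ be the set of nondecreasing functions from $[0,1]$ to $[0,1]$.

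"Whp" means with probability tending to 1. The symbols $O_P$, $\Theta_P$, $o_P$ denote order in probability, always uniformly over the choice of $\hat g$. Expectations of suprema are outer expectations. Positive constants $c,C$ may change from line to line. They depend on $\theta$ and $\rho$, and only in Section 3 do they depend on $p$.

For $0<p\le1$ and $s>0$ let
$$\ell(x)=|x|^p/p,\qquad \ell_s(x)=\ell(\max\{|x|,s\}),\qquad M(h)=E\,\ell(\varepsilon_1-h)-E\,\ell(\varepsilon_1).$$
For a function $b$, let $Z_b(g)$ be $\sum_i b(Y_i-g(X_i))$ minus its expectation.

**Lemma 1.** *For $0<p\le1$ and $|h|\le1$, $ch^2\le M(h)\le Ch^2$. Further, $M(h)/h^2\to\mu/2$ as $(p,h)\to(0,0)$.*

**Lemma 2.** *Let $0<\gamma\le1$ and $n^{-1/2}\le s\le1$. Suppose $b$ is even, nonincreasing on $[0,\infty)$, zero outside $(-s,s)$, and satisfies $|b(x)-b(y)|\le A(|x-y|/s)^\gamma$. Then*
$$E\sup_{g\in\mathcal G}|Z_b(g)|\le CA\sqrt n/\gamma^2 .$$

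## 3 $L_p$, $0<p\le1$

In this section $p$ is fixed. The value $1/2$ matters because $\ell'$ is square integrable near 0 only when $p>1/2$. For $0<\delta\le1$ let
$$\sigma(\delta)^2=1+\int_\delta^1u^{2p-2}\,du .$$
According as $p<1/2$, $p=1/2$ or $p>1/2$, this has order $\delta^{2p-1}$, $\ln(e/\delta)$ or 1. In the same three cases let
$$\delta_n=n^{-1/(4-2p)},\qquad (\ln n/n)^{1/3},\qquad n^{-1/3}.$$
Then $n\delta_n^3=\Theta(\sigma(\delta_n)^2)$.

Compare the objective at $g$ with its value at $\theta$:
$$D(g)=\sum_i\big[\ell(Y_i-g(X_i))-\ell(\varepsilon_i)\big]=n\int M(g-\theta)+Z(g),\tag{1}$$
where $Z(g)=Z_\ell(g)-Z_\ell(\theta)$.

**Lemma 3.** *For $n^{-1/2}\le\delta\le1$,*
$$E\sup\{|Z(g)|:g\in\mathcal G,\ \|g-\theta\|\le\delta\}\le C\sqrt{n\delta}\,\sigma(\delta).$$

**Proof:** Write $\ell=\ell_\delta-b$. Lemma 2 applies to $b$ with $s=\delta$, $\gamma=p$ and $A=\delta^p/p$. Thus $b$ contributes at most $C\sqrt n\,\delta^p\le C\sqrt{n\delta}\,\sigma(\delta)$.

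For $\ell_\delta$ use
$$\ell_\delta(y-g(x))-\ell_\delta(y-\theta(x))=\int_0^1\big[\mathbf 1(g(x)>t)-\mathbf 1(\theta(x)>t)\big]\,\ell_\delta'(t-y)\,dt .$$
For fixed $t$ the bracket is nonzero on an interval $J_t$ of values of $x$, where it has constant sign. One endpoint of $J_t$ is $x_t=\theta^{-1}(t)$, taken to be 0 or 1 when $t$ is below or above the range of $\theta$. If $d_t$ is the length of $J_t$ then
$$\delta^2\ge\|g-\theta\|^2=\int_0^1\!\int_{J_t}2|t-\theta(x)|\,dx\,dt\ge c\int_0^1d_t^2\,dt .$$

Let $W_t(d)$ be the supremum, over intervals $J$ of length at most $d$ with endpoint $x_t$, of the absolute deviation of $\sum_i\ell_\delta'(t-Y_i)\mathbf 1(X_i\in J)$ from its mean. We have $E[\ell'_\delta(t-Y_i)^2\mid X_i]\le2\rho_0\sigma(\delta)^2$. Symmetrize with random signs, order the points on each side of $x_t$ by their distance from it, and apply Doob's inequality to the signs. This gives $EW_t(d)^2\le Cnd\,\sigma(\delta)^2$.

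Hence $U_t=\sum_{k\ge0}2^{-k}W_t(2^k\delta)$ satisfies $EU_t^2\le Cn\delta\,\sigma(\delta)^2$, and $W_t(d)\le(1+2d/\delta)U_t$ for all $d$. The contribution of $\ell_\delta$ to $|Z(g)|$ is therefore at most
$$\int_0^1(1+2d_t/\delta)U_t\,dt\le C\Big(\int_0^1U_t^2\,dt\Big)^{1/2}.$$
The right side does not depend on $g$, and its expectation is at most $C\sqrt{n\delta}\,\sigma(\delta)$. $\Box$

To bound the error from below we construct a function whose objective is better than that of every function close to $\theta$. Chatterjee [4] used this type of comparison for least squares.

**Theorem 1.** *For fixed $p\in(0,1]$, the $L_p$ regressions have error $\Theta_P(\delta_n)$.*

**Proof:** Since $D(\hat g)\le0$, (1) and Lemma 1 give $|Z(\hat g)|\ge cn\|\hat g-\theta\|^2$. The function $\sigma$ is nonincreasing. By Lemma 3 and Markov's inequality, for $j\geq 0$ the probability that some regression has error in $(2^j\delta_n,2^{j+1}\delta_n]$ is at most $C2^{j/2}/4^j$. Summing over large $j$ proves the upper bound.

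For the lower bound, first note that for small $h>0$,
$$E\big(\ell(\varepsilon_1+h)-\ell(\varepsilon_1)\big)^2=\Theta\big(h^2\sigma(h)^2\big).\tag{2}$$
Indeed, the difference is always at most $h^p/p$ in absolute value, and at most $h(|\varepsilon_1|/2)^{p-1}$ when $|\varepsilon_1|>2h$. It is at least $h(2\varepsilon_1)^{p-1}$ when $\varepsilon_1\ge h$. Integrating these bounds gives (2), since $\rho$ is bounded above, and bounded below near 0.

Let $\kappa\in(0,1)$, and divide $[0,1]$ into $\lceil1/(\kappa\delta_n)\rceil$ blocks of equal length $d$. Let $\theta_J$ be the value of $\theta$ at the left end of block $J$. For $X_i\in J$ let $\xi_i=\ell(Y_i-\theta_J)-\ell(\varepsilon_i)$, and let $\Delta_J=\sum_{X_i\in J}\xi_i$. Define $g$ to be $\theta_J$ on the blocks with $\Delta_J<0$, and $\theta$ on the others. This function is isotonic, so
$$D(\hat g)\le D(g)=-T,\qquad\text{where }T=\sum_J\max\{-\Delta_J,0\}.$$

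On $J$ we have $0\le\theta-\theta_J\le Cd$, and on its right half $\theta-\theta_J\ge cd$. By Lemma 1 and (2), $0\le E\Delta_J\le Cnd^3$, and $\Delta_J$ has variance $v=\Theta(nd^3\sigma(d)^2)$. For fixed $\kappa$ this variance is bounded away from 0, while $|\xi_i|\le Cd^p\to0$. So for large $n$ the fourth central moment of $\Delta_J$ is at most $4v^2$, and Hölder's inequality gives $E|\Delta_J-E\Delta_J|\ge\sqrt v/2$. Therefore
$$E\max\{-\Delta_J,0\}\ge\sqrt v/4-Cnd^3\ge(c\kappa^{3/2}-C\kappa^3)\,n\delta_n^3 .$$

Fix $\kappa$ small enough that this is positive. Then $ET\ge cn\delta_n^2$. Resampling observation $i$ changes $T$ by at most the sum of the old and new values of $|\xi_i|$. By the Efron–Stein inequality, $\operatorname{Var}T\le2nE\xi_1^2\le Cn^2\delta_n^5$. Thus $T\ge cn\delta_n^2$ whp.

Since $M\ge0$, (1) now shows that whp every regression has $|Z(\hat g)|\ge cn\delta_n^2$. Fix $\lambda\in(0,1)$. By Lemma 3, the probability that some regression has error at most $\lambda\delta_n$ is at most
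$$o(1)+C\sqrt\lambda\,\sigma(\lambda\delta_n)/\sigma(\delta_n)\le o(1)+C\lambda^{\min\{p,1/2\}}.$$
Letting $\lambda\to0$ finishes the proof. $\Box$

In particular $\mathsf{strict}_{\downarrow1}$ and $\mathsf{strict}^{\uparrow1}$, being $L_1$ regressions, both have error $\Theta_P(n^{-1/3})$.

## 4 $L_0$

Say that $g$ *keeps* observation $i$ if $g(X_i)=Y_i$. Let
$$H(g)=\frac{\#\{i:g(X_i)=Y_i\}}{\sqrt{n\rho_0}},\qquad H_0=2\int_0^1\sqrt{\theta'} .$$
The $L_0$ regressions maximize $H$. We will show that functions near $\theta$ can achieve about $H_0$, and determine how much more can be gained by moving away from $\theta$.

We use two facts about the length $l_N$ of the longest increasing subsequence of a uniform random permutation of $N$ items. The first, from the convergence of moments in Baik, Deift and Johansson [2, Theorem 1.2], is $E|l_N-2\sqrt N|\le CN^{1/6}$. The second is Talagrand's inequality [9, Section 7.1]: if $m_N$ is a median of $l_N$ then, for $u>0$,
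$$\Pr(l_N\ge m_N+u)\le2\exp\big(-u^2/(4m_N+4u)\big).$$

Let $\Lambda$ be the length of the longest increasing chain of a homogeneous Poisson process in a rectangle, with $\lambda$ points expected. Its number of points $N$ satisfies $E|\sqrt N-\sqrt\lambda|\le1$, and $\sqrt N\le\sqrt\lambda+C\sqrt{\ln n}$ with probability at least $1-n^{-6}$. So the two facts give
$$E|\Lambda-2\sqrt\lambda|\le C(\lambda^{1/6}+1),\qquad\Pr\big(\Lambda>2\sqrt\lambda+C(\lambda^{1/4}+1)\ln n\big)\le n^{-5}.\tag{3}$$

Let $n_\pm=n\pm\sqrt n\ln n$. Taking Poisson numbers of terms from an infinite sequence of observations shows that whp the sample contains a Poisson process of intensity $n_-\rho(y-\theta(x))$, and is contained in one of intensity $n_+\rho(y-\theta(x))$. The latter can be enlarged to have constant intensity $n_+\rho_0$ on the unit square.

### 4.1 Keeping many values

**Lemma 4.** *Let $\varphi=\varphi_n\in\mathcal G$ be nonrandom, with Lipschitz constant bounded independently of $n$, and let $r=\sup|\varphi-\theta|$. There is a random $g\in\mathcal G$ with $\sup|g-\varphi|=O(n^{-1/4})$ and*
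$$H(g)\ge2\int\sqrt{\varphi'}-Cr^2-O_P(n^{-1/6}).$$

**Proof:** Let $m=\lceil n^{1/4}\rceil$ and $x_j=j/m$. Consider the boxes
$$B_j=[x_{j-1},x_j]\times[\varphi(x_{j-1}),\varphi(x_j)].$$
On these, $\rho(y-\theta(x))\ge\rho_0(1-\eta)$, where $\eta=\min\{1,\,Cr^2+O(m^{-2})\}$. Take a longest increasing chain of observations in each box. By (3) their total length is at least
$$2\sqrt{n_-\rho_0(1-\eta)}\sum_j\sqrt{\operatorname{area}(B_j)}-O_P\big(m(n/m^2)^{1/6}\big).$$
The last term is $O_P(n^{1/3})$, and by Cauchy–Schwarz the sum lies between $\int\sqrt{\varphi'}$ and 1. Let $g$ interpolate linearly through the chains and the corners $(x_j,\varphi(x_j))$. $\Box$

For example, take $\varphi(x)=\theta(x)-\max\{r-x,0\}$. Then $\int\sqrt{\varphi'}\ge\int\sqrt{\theta'}+cr$. So for each sufficiently small fixed $r>0$, whp there is a $g\in\mathcal G$ with
$$H(g)\ge H_0+cr,\qquad\|g-\theta\|^2\le r^3 .\tag{4}$$

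### 4.2 The most that can be kept

The function in (4) gains by starting below the trend. A sharp bound requires the most economical way of doing this. Define the increasing function $Q:[0,\infty)\to[0,1)$ by
$$z=\int_0^{Q(z)}\frac{\sqrt u}{1-u}\,du,$$
and let $R=Q'=(1-Q)/\sqrt Q$. Then $R(z)=O(z^{-1/3})$ at 0, and $R$ decays exponentially at infinity. Differentiating, and substituting $u=Q(z)$, gives
$$R'=-\tfrac12(Q^{-2}-1),\qquad\int_0^\infty R^2=\tfrac43,\qquad\int_0^\infty(Q^{-1}-1)=2 .\tag{5}$$

For $\zeta>0$ and $j\in\{0,1\}$ let $\beta_j=\theta'(j)$, and define widths $w_j>0$ by
$$\zeta=2\mu\beta_j^{3/2}w_j^2 .$$
The point $x^*=w_0/(w_0+w_1)$ does not depend on $\zeta$. Let
$$h_\zeta(x)=\begin{cases}-2\beta_0w_0R(x/w_0)&x<x^*\\ \phantom{-}2\beta_1w_1R((1-x)/w_1)&x\ge x^*\end{cases}$$
and
$$S_\zeta=\frac{16}3\big(\beta_0^2w_0^3+\beta_1^2w_1^3\big)=\frac{4\sqrt2}{3}\Big(\frac\zeta\mu\Big)^{3/2}\big(\beta_0^{-1/4}+\beta_1^{-1/4}\big).$$
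By (5), $\|h_\zeta\|^2\le S_\zeta$, and their ratio tends to 1 as $\zeta\to0$. Also
$$\zeta\big(\sqrt{\beta_0}\,w_0+\sqrt{\beta_1}\,w_1\big)=\tfrac38\mu S_\zeta .\tag{6}$$

**Lemma 5.** *Whp the following hold for all $g\in\mathcal G$ and all $\zeta\in(0,1]$, where $h=g-\theta$:*
$$\zeta\,(H(g)-H_0)\le\tfrac12\mu S_\zeta+\mu\int h_\zeta h+C\zeta\big(\|h\|+\zeta+n^{-1/6}\ln n\big),\tag{7}$$
$$H(g)-H_0\le C\|h\|^{2/3}+Cn^{-1/6}\ln n .\tag{8}$$

**Proof:** Apply (3) to the $O(n^4)$ rectangles in the unit square whose coordinates are multiples of $1/n$. Every rectangle in the square lies in one of these whose area is larger by $O(1/n)$. So whp, in every rectangle with sides $\Delta x,\Delta y$, all increasing chains of observations have length at most
$$2\sqrt{n\rho_0\,\Delta x\,\Delta y}+C\big((n\,\Delta x\,\Delta y)^{1/4}+1\big)\ln n .\tag{9}$$
The rest of the proof is deterministic.

Let $q(x)$ be $Q(x/w_0)$ for $x\le x^*$ and $Q((1-x)/w_1)$ for $x\ge x^*$. Let $a=q/\sqrt{\theta'}$. This function is absolutely continuous, vanishes exactly at 0 and 1, and has $\int|a'|\le C$. Divide $[0,1]$ into $m=\lceil n^{1/6}\rceil$ intervals, on each of which $a$ varies by at most $C/m$. For the $k$th interval let $\Delta x_k$ be its length, $\Delta y_k$ the increase of $g$, and $a_k$ the maximum of $a$.

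The observations that $g$ keeps in this interval form a chain in a rectangle with sides $\Delta x_k,\Delta y_k$. We have
$$2\sqrt{\Delta x_k\Delta y_k}\le\Delta x_k/a_k+a_k\Delta y_k,\qquad \sum_k(\Delta x_k\Delta y_k)^{1/4}\le\sqrt m .$$
Summing (9), and then integrating by parts, gives
$$
\begin{aligned}
H(g)&\le\int\frac1a+\int a\,dg+Cn^{-1/6}\ln n\\
&=\int\Big(\frac1a+a\theta'\Big)-\int a'h+Cn^{-1/6}\ln n .
\end{aligned}
$$

The first integral on the last line is $H_0+\int\sqrt{\theta'}\,(1-q)^2/q$. Now $(1-Q)^2/Q=R^2$ and $\theta'(x)=\beta_j+O(|x-j|)$. Hence, by (5) and (6),
$$\zeta\int\sqrt{\theta'}\,\frac{(1-q)^2}q\le\zeta\sum_j\Big(\tfrac43\sqrt{\beta_j}\,w_j+Cw_j^2\Big)\le\tfrac12\mu S_\zeta+C\zeta^2 .$$

For the second integral, note that $\zeta q'/\sqrt{\beta_j}=-\mu h_\zeta$ on the side of $x^*$ containing $j$. Since $zR(z)$ is bounded, so is $|x-j|\,|q'(x)|$ on that side. Therefore $|\zeta a'+\mu h_\zeta|\le C\zeta$ almost everywhere. This proves (7).

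Divide (7) by $\zeta$ and use $\|h_\zeta\|\le C\zeta^{3/4}$ to get
$$H(g)-H_0\le C\big(\zeta^{1/2}+\zeta^{-1/4}\|h\|+n^{-1/6}\ln n\big).$$
Taking $\zeta=\|h\|^{4/3}$, or $\zeta\to0$ if $\|h\|=0$, gives (8). $\Box$

**Theorem 2.** *There is a $c>0$ such that whp every $L_0$ regression has error at least $c$. In particular this holds for $\mathsf{strict}_{\downarrow0}$ and $\mathsf{lex}_0$.*

**Proof:** By (4), whp $H(\hat g)\ge H_0+c$. Apply (8). $\Box$

## 5 $p\searrow0$

Now let $p=p_n$ depend on $n$. For small $p$ the loss $\ell(x)$ is approximately $1/p+\ln|x|$ when $x\ne0$, but $\ell(0)=0$. So the objective behaves like a logarithmic loss with a reward of $1/p$ for each value kept. The logarithmic part has order $n$ and the total reward has order $\sqrt n/p$.

To make this precise, for $p>0$ let
$$\zeta=n^{-3p}\,\frac{\sqrt{\rho_0}}{p\sqrt n},\qquad F(g)=\int M(g-\theta)-\zeta H(g).\tag{10}$$

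**Lemma 6.** *For any sequence $p\in(0,1)$, the $L_p$ regressions satisfy*
$$F(\hat g)\le\inf_{\mathcal G}F+O_P(n^{-1/2}\ln^3n).$$

**Proof:** Each $\hat g(X_i)$ is a data value, as observed in [8]. Otherwise all vertices with that regression value could be moved together, slightly, in either direction. By strict concavity one direction would lower the objective.

Let $s=n^{-3}$. Whp any two data values differ by more than $s$. Since $\ell\le\ell_s$ and $\ell_s(0)-\ell(0)=s^p/p$, every $g\in\mathcal G$ satisfies
$$\sum_i\ell(Y_i-g(X_i))\le\sum_i\ell_s(Y_i-g(X_i))-n\zeta H(g),$$
and whp equality holds for all regressions. So whp they minimize the right side.

Since $\int(\ell_s-\ell)\le2s$, the sum on the right has expectation
$$nE\ell(\varepsilon_1)+n\int M(g-\theta)+O(n^{-2}).$$
It remains to show that $\sup_{\mathcal G}|Z_{\ell_s}|=O_P(\sqrt n\ln^3n)$.

All residuals lie in $[-1,1]$, so $Z_{\ell_s}=-Z_b$, where $b=\max\{\ell(1)-\ell_s,0\}$. This function has height $\int_s^1u^{p-1}du\le3\ln n$ and Lipschitz constant at most $n^3$. With $\gamma=1/\ln n$,
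$$|b(x)-b(y)|\le3\ln n\cdot\min\{1,n^3|x-y|\}\le3e^3\ln n\cdot|x-y|^\gamma .$$
Lemma 2, with support $(-1,1)$, gives the required bound. $\Box$

The same scale of $p$ determines whether the regression finds the trend and whether it is nearly $L_0$ optimal.

**Theorem 3.** *Let $p=p_n\in[0,1]$. The error of the $L_p$ regressions tends to 0 in probability if and only if $p\sqrt n\to\infty$. More precisely:*

*(a) For $p>0$ the error is $O_P\big((p\sqrt n)^{-3/4}+n^{-1/4}\ln^{3/2}n\big)$.*

*(b) If $p\sqrt n$ is bounded, then whp the error of every regression exceeds a positive constant.*

*(c) The ratio $H(\hat g)/\max_{\mathcal G}H$ tends to 1 in probability if $p\sqrt n\to0$, and is whp at most $1-c$ if $p\sqrt n\to\infty$.*

**Proof:** The first claim follows from (a) and (b), applied along subsequences. In (a) and (b), terms with $p=1$ or $p=0$ are covered by Theorems 1 and 2, so assume $0<p<1$. Let $h=\hat g-\theta$.

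(a) Lemma 4 with $\varphi=\theta$ gives $\inf F\le-\zeta H_0+O_P(n^{-1/2}+\zeta n^{-1/6})$. By Lemmas 1 and 6, and (8),
$$c\|h\|^2\le C\zeta\|h\|^{2/3}+O_P\big(\zeta n^{-1/6}\ln n+n^{-1/2}\ln^3n\big).$$
By Young's inequality the first term on the right is at most $\frac c2\|h\|^2+C\zeta^{3/2}$, and $\zeta n^{-1/6}\ln n\le\zeta^{3/2}+n^{-1/2}\ln^3n$. Hence $\|h\|^2=O_P(\zeta^{3/2}+n^{-1/2}\ln^3n)$.

(b) Here $n^{-3p}\to1$, so $\zeta$ is at least some $\zeta_0>0$. Compare $\hat g$ with the function in (4). Since $M\ge0$, Lemmas 1 and 6 give
$$H(\hat g)\ge H_0+cr-Cr^3/\zeta_0-o_P(1).$$
Fix $r$ small enough that $cr>Cr^3/\zeta_0$, and apply (8).

(c) By (4), whp $\max H\ge H_0+c$. If $p\sqrt n\to\infty$, then (a) and (8) give $H(\hat g)\le H_0+o_P(1)$. If $p\sqrt n\to0$ we may assume $p>0$, and then $\zeta\to\infty$. Since $M$ is bounded, Lemma 6 gives $H(\hat g)\ge\max H-o_P(1)$. $\Box$

Whenever the first term in (a) is small and dominates the second, the error can be determined exactly. To first order it is not random. The regression bends below the trend at the left end and above it at the right end, over widths of order $(p\sqrt n)^{-1/2}$. Up to scaling, the shape $R$ of the bend is the same for all trends and noise densities.

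**Theorem 4.** *Suppose $p\sqrt n\to\infty$ and $p=o(n^{-1/6}/\ln^2n)$. With $\zeta$ as in (10), the $L_p$ regressions satisfy $\|\hat g-\theta-h_\zeta\|=o_P(\|h_\zeta\|)$. Consequently, in probability,*
$$(p\sqrt n)^{3/2}\,\|\hat g-\theta\|^2\ \longrightarrow\ \frac{4\sqrt2}{3}\cdot\frac{\rho_0^{3/4}}{\mu^{3/2}}\,\Big(\theta'(0)^{-1/4}+\theta'(1)^{-1/4}\Big).$$

**Proof:** Both sides of the limit scale in the same way under affine changes of the data, so the normalization in Section 2 is harmless. Write $S=S_\zeta$ and $h=\hat g-\theta$. The hypotheses imply that $n^{-3p}\to1$ and $\zeta\to0$, and that
$$\zeta^2,\qquad\zeta n^{-1/6}\ln n,\qquad n^{-1/2}\ln^3n$$
are all $o(S)$. By Theorem 3(a), $\|h\|^2=O_P(S)$.

First we bound $\inf F$ from above, using a truncation of $h_\zeta$. Fix $T>1$. Let $R_T(z)=R(\max\{z,1/T\})-R(T)$ for $z\le T$, and $R_T(z)=0$ for $z>T$. Let
$$\varphi(x)=\theta(x)-2\beta_0w_0R_T(x/w_0)+2\beta_1w_1R_T((1-x)/w_1).$$
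For large $n$ the two corrections have disjoint supports. Then $\sup|\varphi-\theta|=O(\sqrt\zeta)$, and $\|\varphi-\theta\|^2\le S$ because $0\le R_T\le R$.

Where $z=|x-j|/w_j$ lies in $(1/T,T)$, (5) gives
$$\varphi'=\theta'+\beta_j\big(Q(z)^{-2}-1\big)=\beta_jQ(z)^{-2}+O(\sqrt\zeta).$$
Elsewhere $\varphi'=\theta'$. So for large $n$, $\varphi$ is in $\mathcal G$ and has bounded Lipschitz constant. By (6),
$$\zeta\Big(2\int\sqrt{\varphi'}-H_0\Big)=\tfrac34\mu S\int_{1/T}^T(Q^{-1}-1)+O(\zeta^2).$$

Let $g$ be the function that Lemma 4 provides for $\varphi$. Then $\sup|g-\theta|\to0$ and $\|g-\varphi\|^2=o(S)$, so Lemma 1 gives $\int M(g-\theta)\le\frac12\mu S+o(S)$. Therefore
$$F(g)\le-\zeta H_0+\tfrac12\mu S-\tfrac34\mu S\int_{1/T}^T(Q^{-1}-1)+o_P(S).$$
This holds for every fixed $T$, and the integral tends to 2 as $T\to\infty$. By Lemma 6,
$$F(\hat g)\le-\zeta H_0-\mu S+o_P(S).$$

In the other direction, $\zeta\|h\|=O_P(\zeta^{7/4})=o_P(S)$, so (7) gives
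$$F(\hat g)\ge\int M(h)-\zeta H_0-\tfrac12\mu S-\mu\int h_\zeta h-o_P(S).$$
Combining the two bounds, and using $\|h_\zeta\|^2\le S$,
$$\int M(h)-\mu\int h_\zeta h+\tfrac12\mu\|h_\zeta\|^2\le o_P(S).\tag{11}$$

If $M(h)$ were exactly $\mu h^2/2$, the left side would be $\frac\mu2\|h-h_\zeta\|^2$. To handle the places where $h$ is not small, let $B=\{x:|h(x)|>\zeta^{1/8}\}$. Let $\tilde h$ be 0 on $B$ and $h$ elsewhere. The measure of $B$ is $O_P(\zeta^{5/4})$, which is $o_P(w_j)$. As $R^2$ is integrable, $\int_Bh_\zeta^2=o_P(S)$, and so $\int_Bh_\zeta h=o_P(S)$ by Cauchy–Schwarz. By Lemma 1,
$$\int M(h)\ge\big(\tfrac12\mu-o(1)\big)\|\tilde h\|^2+c\|h-\tilde h\|^2 .$$
Thus (11) yields
$$\tfrac12\mu\|\tilde h-h_\zeta\|^2+c\|h-\tilde h\|^2\le o_P(S),$$
and hence $\|h-h_\zeta\|^2=o_P(S)$. Since $\|h_\zeta\|^2/S\to1$, the formula for $S_\zeta$ gives the stated limit. $\Box$

For example, if $\theta(x)=x$ and the noise is uniform on $[-1,1]$, then $\rho_0=1/2$ and $\mu=1$. The squared error is asymptotic to $\frac83\,2^{-1/4}(p\sqrt n)^{-3/2}$.

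## 6 Conclusion

Defining a best regression as a limit has very different consequences at $p=1$ and $p=0$. Near 1, including on the nonconvex side, all of the regressions recover the trend at the same rate. Near 0, every fixed $p>0$ recovers the trend while the limit $\mathsf{strict}_{\downarrow0}$ does not. Further, no fixed $p>0$ gives an asymptotically optimal number of kept values. Both changes occur when $p$ has order $n^{-1/2}$.

Several questions remain. When $p\to0$ too slowly for Theorem 4 we have only the upper bound of Theorem 3(a), and we do not know the true order. For fixed $p<1/2$ we have the order of the error but not its limiting distribution. The proofs use bounded noise to keep the regressions in a fixed interval, and it would be useful to remove this assumption. Finally, for multidimensional orders the kept values need not form a chain, and it would be interesting to find the scale that replaces $n^{-1/2}$.

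## Appendix

**Proof of Lemma 1:** Almost everywhere $\rho(x)=\int\mathbf 1(|x|<r)\,d\nu(r)$, where $\nu$ is a measure on $(0,1]$ of mass $\rho_0$. Fubini's theorem gives $\int2r\,d\nu=1$ and $\int r^{-1}d\nu=\mu/2$. The function $M$ is even, so take $0<h\le1$. Then $M=\int m_r\,d\nu(r)$, where
$$m_r(h)=\int_{-r}^r\big(\ell(x-h)-\ell(x)\big)\,dx,\qquad m_r'(h)=\int_{|r-h|}^{r+h}u^{p-1}\,du .$$
The last interval of integration has length $2\min\{r,h\}\ge2rh$, and on it $1/2\le u^{p-1}\le2/u$. Therefore
$$\frac{rh^2}2\le m_r(h)\le2r\int_0^{h/r}\ln\frac{1+z}{|1-z|}\,dz\le\frac{Ch^2}r .$$
Integrating with respect to $\nu$ gives the bounds on $M$. For each $r$, $m_r(h)/h^2\to1/r$ as $(p,h)\to(0,0)$, and dominated convergence gives the limit. $\Box$

Lemma 2 uses two results from [10]. A *bracket* is the set of functions lying between two given functions, and its size is the $L_2$ distance between those two.

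- $\mathcal G$ can be covered by $\exp(C/u)$ brackets of size $u$ [10, Theorem 2.7.5].
- Suppose a class of functions is bounded by $A$, has second moments less than $\tau^2$, and can be covered by $N(u)$ brackets of size $u$. Let $I=\int_0^\tau\sqrt{1+\ln N(u)}\,du$. Then the expected supremum, over the class, of the absolute centered sum of $n$ i.i.d. terms is at most $C(\sqrt n\,I+AI^2/\tau^2)$ [10, Lemma 3.4.2].

**Proof of Lemma 2:** The hypotheses give $0\le b\le A$. So the functions $b(y-g(x))$ have second moments less than $\tau^2$, where $\tau=2A\sqrt{\rho_0s}$.

Write $b=b_1-b_2$, where $b_1(x)=b(\min\{x,0\})$ and $b_2(x)=b(0)-b(\max\{x,0\})$. Both are nondecreasing. For $d\ge0$ the increment $b_j(y+d)-b_j(y)$ is at most $A(d/s)^\gamma$, and its integral over $y$ is at most $Ad$. Hence
$$\int\big(b_j(y+d)-b_j(y)\big)^2dy\le A^2s^{-\gamma}d^{1+\gamma}.$$

A bracket $g^-\le g\le g^+$ of size $u$ gives the bracket
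$$b_1(y-g^+(x))-b_2(y-g^-(x))\ \le\ b(y-g(x))\ \le\ b_1(y-g^-(x))-b_2(y-g^+(x)).$$
The density of $(X_i,Y_i)$ is at most $\rho_0$, and $1+\gamma\le2$, so this bracket has size at most $\tau(u/s)^{(1+\gamma)/2}$. Therefore $\ln N(\tau z)\le Cs^{-1}z^{-2/(1+\gamma)}$, and
$$I\le C\tau s^{-1/2}\int_0^1z^{-1/(1+\gamma)}\,dz\le CA/\gamma .$$
The expected supremum is thus at most $CA\big(\sqrt n/\gamma+1/(\gamma^2s)\big)$, and $1/s\le\sqrt n$. $\Box$
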